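# A short proof of the linear convergence of Boosted HiPPA for every Kurdyka–Łojasiewicz exponent

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kabgani and Ahookhosh showed that their inexact boosted high-order proximal-point algorithm (Boosted HiPPA) converges R-linearly when the cost has Kurdyka–Łojasiewicz (KL) exponent $\theta\in(0,1)$ and the regularization order is $p=\frac1{1-\theta}$. We prove this theorem from the definitions in about one page, under weaker hypotheses. The KL inequality of the cost, applied at the exact proximal point, makes the computed envelope values contract. The proof therefore needs no KL calculus for the envelope, no uniformized KL inequality, and no preliminary finite-length theorem. We also show by an example that two intermediate theorems of the original argument require an additional hypothesis, and we give short proofs of their corrected forms.

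**Key words.** Nonconvex optimization, high-order Moreau envelope, inexact proximal-point method, KL exponent, linear convergence

## 1. Introduction

We consider the problem
$$\min_{x\in\mathbb R^n}\ \varphi(x) \tag{1.1}$$
in the following setting, which is in force throughout.

**Assumption 1.1** (Basic assumptions). The function $\varphi:\mathbb R^n\to\mathbb R\cup\{+\infty\}$ is proper, lower semicontinuous (lsc), and bounded from below. The order $p>1$ and the parameter $\gamma>0$ are fixed.

For the classical proximal-point method, a KL exponent $\theta\le\frac12$ gives a linear rate, whereas a larger exponent guarantees only a sublinear one [3]. High-order proximal methods replace the quadratic regularizer by a $p$th power of the norm; see, e.g., [12]. Within their ItsOPT framework, Kabgani and Ahookhosh [5] combined inexact steps of this kind with a nonmonotone line search on the *high-order Moreau envelope* (HOME). Their main result [5, Corollary 4.12] states that the resulting method, *Boosted HiPPA*, converges R-linearly for every KL exponent $\theta\in(0,1)$ of $\varphi$ if $p=\frac1{1-\theta}$.

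The proof in [5] has four stages. The exponent is transferred from $\varphi$ to HOME [5, Theorem 3.8] by adapting the inf-projection theorem of [16]. The KL inequality is made uniform on the cluster set [5, Lemma 2.4]. The iterates are shown to have finite length [5, Theorem 4.8]. Finally, a recursion for the tail sums of the residuals gives the rate [5, Theorem 4.10]. Our aim is a proof that needs none of these stages.

### 1.1. Contribution and related works

We make two contributions.

**(i) A direct proof of linear convergence.** Lemma 4.1 and Theorem 4.2 prove the result of [5] in full. The only subdifferential fact they use is the optimality condition of the proximal subproblem. The iterates need not be bounded, the one-sided KL inequality at a single cluster point suffices, and the conditions on the errors are weaker.

The ingredients have clear precedents. Combining sufficient decrease with a Łojasiewicz-type inequality to contract function values goes back to Polyak [13], and trapping the iterates near one cluster point is standard [1, 4]. The closest idea is due to Nabou and Necoara [11]. They use an auxiliary exact high-order proximal point to obtain KL rates for the function values of a monotone majorization method. Here that device is applied to the inexact envelope values computed by the line search.

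Other analyses apply the KL inequality to an envelope [5, 6, 15]. The framework of [2] has a short contraction argument and covers a boosted high-order method, but it assumes exact descent on a continuously differentiable KL function. For a nonsmooth cost, that function is again the envelope. The abstract schemes of [7, 9] allow high-order decrease but require small subgradients at the iterates, whereas the iterates of Boosted HiPPA may lie outside the domain of $\varphi$.

**(ii) The statements for the envelope.** Theorems 4.8 and 4.10 of [5] assume the KL property of HOME instead of $\varphi$. Their proofs use a subdifferential formula that can fail where the proximal operator is multivalued, and Example 4.4 shows that both theorems are false as stated. Thus (i) also closes a gap in the proof of [5, Corollary 4.12]. In Theorem 4.5 we add the needed inequality as a hypothesis and prove both statements briefly.

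### 1.2. Paper organization

Section 2 fixes the notation, and Section 3 recalls HOME and its inexact oracle. Section 4 describes the algorithm and proves the main theorem in Subsection 4.1. Subsection 4.2, on which the main theorem does not depend, treats the KL property of HOME. Section 5 concludes.

## 2. Preliminaries and notation

The norm $\|\cdot\|$ is Euclidean, and $\operatorname{dist}(0,\emptyset)=+\infty$. A sequence $\{x^k\}$ converges *R-linearly* to $\hat x$ if $\|x^k-\hat x\|=O(q^k)$ for some $q\in(0,1)$.

Let $\psi$ be proper and lsc, and finite at $x$. A vector $\zeta$ is a *Fréchet subgradient* of $\psi$ at $x$ if
$$\psi(z)\ge\psi(x)+\langle\zeta,z-x\rangle+o(\|z-x\|).$$
The *limiting subdifferential* $\partial\psi(x)$ consists of all limits of Fréchet subgradients at points $x^j\to x$ with $\psi(x^j)\to\psi(x)$. In particular, it contains the Fréchet subgradients at $x$.

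**Definition 2.1** (KL property). Let $\psi(\hat x)$ be finite. The function $\psi$ has the *KL property* at $\hat x$ if there are $\rho>0$, $\eta\in(0,+\infty]$, and a *desingularizing function* $\phi$ such that
$$\phi'\big(\psi(x)-\psi(\hat x)\big)\operatorname{dist}(0,\partial\psi(x))\ge1 \tag{2.1}$$
whenever $\|x-\hat x\|<\rho$ and $0<\psi(x)-\psi(\hat x)<\eta$. Here $\phi:[0,\eta)\to[0,\infty)$ is continuous and concave, $\phi(0)=0$, and $\phi$ is $C^1$ with $\phi'>0$ on $(0,\eta)$. If $\phi(s)=cs^{1-\theta}$ with $c>0$, we call $\theta$ a *KL exponent* of $\psi$ at $\hat x$.

For an exponent $\theta\in(0,1)$, put $\kappa:=(c(1-\theta))^{1/\theta}$. Then (2.1) becomes
$$\psi(x)-\psi(\hat x)\le\kappa\operatorname{dist}(0,\partial\psi(x))^{1/\theta}\qquad\text{if }\|x-\hat x\|<\rho,\quad \psi(x)<\psi(\hat x)+\eta, \tag{2.2}$$
the case $\psi(x)\le\psi(\hat x)$ being trivial. The definition in [5] has $|\psi(x)-\psi(\hat x)|$ in place of $\psi(x)-\psi(\hat x)$, so it implies Definition 2.1.

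## 3. High-order Moreau envelope and its inexact oracle

Set $\Phi(x,y):=\varphi(y)+\frac1{p\gamma}\|x-y\|^p$. HOME and the high-order proximal operator are
$$\varphi^p_\gamma(x):=\min_y\Phi(x,y),\qquad \operatorname{prox}^p_{\gamma\varphi}(x):=\operatorname*{arg\,min}_y\Phi(x,y).$$
Since $\Phi(x,\cdot)$ is proper, lsc, and coercive, the minimum is finite and is attained on a nonempty compact set. A point $x$ is a *proximal fixed point* if $x\in\operatorname{prox}^p_{\gamma\varphi}(x)$.

If $y\in\operatorname{prox}^p_{\gamma\varphi}(x)$, then
$$\varphi(z)-\varphi(y)\ge\tfrac1{p\gamma}\big(\|x-y\|^p-\|x-z\|^p\big)=\langle\zeta,z-y\rangle+o(\|z-y\|),$$
where $\zeta=\gamma^{-1}\|x-y\|^{p-2}(x-y)$, read as $0$ when $x=y$. Hence
$$\operatorname{dist}(0,\partial\varphi(y))\le\gamma^{-1}\|x-y\|^{p-1}\qquad\text{for all }y\in\operatorname{prox}^p_{\gamma\varphi}(x). \tag{3.1}$$

From now on we work with the oracle of [5, Assumption 3.10].

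**Assumption 3.1** (Inexact oracle). The sequences $\{\varepsilon_k\}$ and $\{\delta_k\}$ are positive and nonincreasing, with $\sum_k\varepsilon_k<\infty$ and $\delta_k\to0$. Given $x$ and $k$, the oracle returns a point $P_k(x)$ satisfying
$$\operatorname{dist}\big(P_k(x),\operatorname{prox}^p_{\gamma\varphi}(x)\big)\le\delta_k,\qquad \Phi(x,P_k(x))\le\varphi^p_\gamma(x)+\varepsilon_k.$$

## 4. Boosted high-order inexact proximal-point algorithm

With an iterate $x^k$ we associate its approximate proximal point, its residual, and its inexact envelope value:
$$\bar x^k:=P_k(x^k),\qquad r_k:=\|x^k-\bar x^k\|,\qquad F_k:=\Phi(x^k,\bar x^k).$$

> **Algorithm 4.1** (Boosted HiPPA [5]). Choose $x^0\in\mathbb R^n$, $\sigma\in(0,\frac1{p\gamma})$, and $\vartheta\in(0,1)$. For $k=0,1,\dots$, choose a direction $d^k$ and set
> $$x^{k+1}=(1-\alpha_k)\bar x^k+\alpha_k(x^k+d^k),$$
> where $\alpha_k$ is the first of $1,\vartheta,\vartheta^2,\dots$ for which
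> $$F_{k+1}\le F_k-\sigma r_k^p+\varepsilon_k+\varepsilon_{k+1}. \tag{4.1}$$

As in [5], the convergence statements concern an infinite run of this algorithm, and $\bar y^k$ denotes a point of $\operatorname{prox}^p_{\gamma\varphi}(x^k)$ nearest to $\bar x^k$. Assumption 3.1 gives $\|x^k-\bar y^k\|\le r_k+\delta_k$ and
$$\varphi(\bar y^k)\le\varphi^p_\gamma(x^k)\le F_k\le\varphi^p_\gamma(x^k)+\varepsilon_k\le\varphi(\bar y^k)+\frac{(r_k+\delta_k)^p}{p\gamma}+\varepsilon_k. \tag{4.2}$$

**Lemma 4.1** (Subsequential convergence). *We have $r_k\to0$, and $F_k$, $\varphi^p_\gamma(x^k)$, and $\varphi(\bar y^k)$ tend to a common finite limit $\hat\varphi$. Every cluster point $\hat x$ of $\{x^k\}$ is a proximal fixed point, and $\varphi(\hat x)=\varphi^p_\gamma(\hat x)=\hat\varphi$.*

*Proof.* By (4.1), the quantity $F_k+\sum_{j\ge k}(\varepsilon_j+\varepsilon_{j+1})$ drops by at least $\sigma r_k^p$ at step $k$. It is bounded below by $\inf\varphi$. Hence $r_k\to0$ and $F_k$ has a finite limit $\hat\varphi$. The other two limits follow from (4.2).

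Let $x^k\to\hat x$ along a subsequence, so that $\bar y^k\to\hat x$ along it too. Lower semicontinuity gives $\varphi(\hat x)\le\hat\varphi$. Passing to the limit in $\varphi^p_\gamma(x^k)\le\Phi(x^k,y)$ gives $\hat\varphi\le\Phi(\hat x,y)$ for every $y$. Thus
$$\varphi(\hat x)\le\hat\varphi\le\varphi^p_\gamma(\hat x)\le\Phi(\hat x,\hat x)=\varphi(\hat x),$$
and equality holds throughout. ∎

### 4.1. Global and linear convergence

Following [5], we assume from now on that $\|d^k\|\le Dr_k$ for some $D\ge0$ and all $k$. The update rule then gives
$$\|x^{k+1}-x^k\|\le(1+D)r_k. \tag{4.3}$$

**Theorem 4.2** (Linear convergence under the KL property of $\varphi$). *Let $\theta\in(0,1)$ and $p=\frac1{1-\theta}$, and suppose that*
$$\varepsilon_k\le\tfrac\sigma4r_k^p\quad\text{and}\quad\delta_k\le r_k\qquad\text{for all large }k. \tag{4.4}$$
*If $\varphi$ has KL exponent $\theta$ at some cluster point $\hat x$ of $\{x^k\}$, then $\{x^k\}$, $\{\bar x^k\}$, and $\{\bar y^k\}$ converge R-linearly to $\hat x$, which is a proximal fixed point.*

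*Proof.* By Lemma 4.1, $\hat x$ is a proximal fixed point and $a_k:=F_k-\varphi(\hat x)\to0$. Take $\rho,\eta,\kappa$ from (2.2) for $\psi=\varphi$. After discarding finitely many indices, we may assume that (4.4), $r_k<\rho/4$, and $\varphi(\bar y^k)<\varphi(\hat x)+\eta$ hold for all $k$.

*Step 1: descent.* Since $\varepsilon_{k+1}\le\varepsilon_k\le\frac\sigma4r_k^p$, inequality (4.1) yields
$$a_{k+1}\le a_k-\tfrac\sigma2r_k^p. \tag{4.5}$$
Thus $a_k\downarrow0$. Since $a_{k+1}\ge0$, we also get $r_k\le b_k:=(2a_k/\sigma)^{1/p}$.

*Step 2: contraction near $\hat x$.* Suppose that $\|x^k-\hat x\|<\rho/2$. As $\|x^k-\bar y^k\|\le2r_k<\rho/2$, inequality (2.2) applies at $\bar y^k$. By (3.1) and the identity $(p-1)/\theta=p$,
$$\varphi(\bar y^k)-\varphi(\hat x)\le\kappa\big(\gamma^{-1}(2r_k)^{p-1}\big)^{1/\theta}=\kappa\gamma^{-1/\theta}(2r_k)^p.$$
Inserting this into (4.2) and using (4.4), we obtain
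$$a_k\le Cr_k^p,\qquad C:=2^p\Big(\kappa\gamma^{-1/\theta}+\frac1{p\gamma}\Big)+\sigma. \tag{4.6}$$
Now (4.5) gives $a_{k+1}\le(1-\frac\sigma{2C})a_k$. Equivalently, $b_{k+1}\le qb_k$ with $q:=(1-\frac\sigma{2C})^{1/p}\in(0,1)$.

*Step 3: the iterates stay near $\hat x$.* Put $V_k:=\|x^k-\hat x\|+\frac{1+D}{1-q}b_k$. If $V_k<\rho/2$, then (4.3) and Steps 1 and 2 give
$$V_{k+1}\le\|x^k-\hat x\|+(1+D)b_k+\frac{1+D}{1-q}\,qb_k=V_k.$$
Since $\hat x$ is a cluster point and $b_k\to0$, we have $\liminf V_k=0$. So $V_k$ falls below $\rho/2$ at some index and decreases to $0$ from there on. Hence $x^k\to\hat x$, and Step 2 applies for all large $k$. This gives $b_k=O(q^k)$ and
$$\|x^k-\hat x\|\le(1+D)\sum_{j\ge k}b_j=O(q^k).$$
Finally, $\bar x^k$ and $\bar y^k$ lie within $2b_k$ of $x^k$. ∎

The main result of [5] is a special case.

**Corollary 4.3** ([5, Corollary 4.12]). *Let $\{x^k\}$ be bounded, let $\varphi$ have KL exponent $\theta\in(0,1)$ at each cluster point, and let $p=\frac1{1-\theta}$. Suppose that, for some $\omega\in(0,1)$ and some positive, nonincreasing, summable sequence $\{\beta_k\}$,*
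$$\varepsilon_k^{1/p},\ \delta_k\le\min\Big\{\beta_k,\ \omega r_k,\ \min_{0\le i\le j\le k}\beta_jr_i\Big\}\qquad\text{for all }k. \tag{4.7}$$
*Then $\{x^k\}$, $\{\bar x^k\}$, and $\{\bar y^k\}$ converge R-linearly to a common proximal fixed point.*

*Proof.* Boundedness provides a cluster point. Condition (4.7) gives $\delta_k\le r_k$ and, with $i=j=k$, also $\varepsilon_k\le\beta_k^pr_k^p$. Since $\beta_k\to0$, condition (4.4) holds and Theorem 4.2 applies. ∎

The statement in [5] also assumes $\sum_k\sum_{j\ge k}\delta_j<\infty$ and $\sum_k\sum_{j\ge k}\varepsilon_j^{1/p}<\infty$. Neither condition was needed.

### 4.2. Convergence under the KL property of HOME

Theorem 4.8 of [5] asserts that a bounded run converges if HOME has the KL property at its cluster points, with a desingularizing function $\phi$ satisfying two conditions. The first is *quasi-additivity*: $1/\phi'$ is subadditive up to a constant factor. The second is
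$$\sum_k\phi'(w_k)^{-\frac1{p-1}}<\infty,\qquad\text{where}\quad w_k:=\frac2{p\gamma}\sum_{j\ge k}\delta_j^p+3\sum_{j\ge k}\varepsilon_j<\infty. \tag{4.8}$$
We take this sum over the indices with $w_k<\eta$. Theorem 4.10 of [5] asserts an R-linear rate if, in addition, (4.7) holds and the exponent is $\frac{p-1}p$.

Both proofs use the inequality
$$\operatorname{dist}\big(0,\partial\varphi^p_\gamma(x^k)\big)\le\gamma^{-1}\|x^k-\bar y^k\|^{p-1}\qquad\text{for all large }k, \tag{4.9}$$
which [5, Remark 4.7(a)] claims with equality for every proximal point. It does hold when HOME is differentiable at $x^k$, because the smooth majorant $\Phi(\cdot,\bar y^k)$ touches HOME there. In general, however, a proximal point need not correspond to any limiting subgradient of HOME, and the conclusions can then fail.

**Example 4.4** (The KL property of HOME is not sufficient). Let $p=2$ and $\gamma=1$. Let $S\subset\mathbb R^2$ be the closure of $\{(u,\sin(1/u)):0<u\le1\}$. Put $h(u,v)=\frac12u^6$ on $S$ and $h=+\infty$ elsewhere, and define
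$$\varphi(u,v,t):=\begin{cases}h(u,v)-\frac12t^2,&|t|\le1,\\+\infty,&|t|>1.\end{cases}$$
This function is proper and lsc with compact domain, so it attains its minimum. The proximal subproblem separates, and
$$\varphi^2_1(u,v,t)=h^2_1(u,v)+\tfrac12t^2-|t|,\qquad \operatorname{prox}^2_\varphi(u,v,0)=\operatorname{prox}^2_h(u,v)\times[-1,1].$$

*The KL property.* HOME is locally Lipschitz because the domain of $\varphi$ is compact, so its limiting subdifferential is nowhere empty [14, Theorem 9.13]. It has no Fréchet subgradient where $t=0$. Elsewhere, the last coordinate of any Fréchet subgradient is $t-\operatorname{sign}t$. Hence $\operatorname{dist}(0,\partial\varphi^2_1)\ge\frac12$ on $\{|t|<\frac12\}$. At every point with $t=0$, HOME therefore has the KL property, also in the sense of [5], with $\rho=\frac12$, $\eta=1$, and $\phi(s)=4\sqrt s$. This $\phi$ is quasi-additive and has exponent $\frac12=\frac{p-1}p$.

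*The run.* Let $(u_0,v_0)=(\frac12,\sin2)$, choose $(u_{k+1},v_{k+1})\in\operatorname{prox}^2_h(u_k,v_k)$, and set
$$x^k=(u_k,v_k,0),\qquad\bar x^k=\bar y^k=x^{k+1},\qquad d^k=x^{k+1}-x^k.$$
Since $F_{k+1}\le\varphi(x^{k+1})=F_k-\frac12r_k^2$, this is a bounded run of Algorithm 4.1 with an exact oracle, $\alpha_k=1$, and $D=1$. Minimality gives $u_{k+1}^6+r_k^2\le u_k^6$. By induction,
$$r_k\le u_k^3\le\tfrac18,\qquad0<u_k-u_k^3\le u_{k+1}\le u_k. \tag{4.10}$$

No point with $u>0$ is a proximal fixed point. Indeed, moving along the curve from $u$ to $u-s$ lowers $\varphi$ by $3u^5s+O(s^2)$ at a proximal cost of $O(s^2)$. In particular, $r_k>0$. The tolerances
$$\delta_k=\sqrt{\varepsilon_k}:=2^{-k-1}\min_{i\le k}r_i$$
satisfy Assumption 3.1, and they satisfy (4.7) with $\omega=\frac12$ and $\beta_k=2^{-k}$. They also satisfy (4.8), because $w_k<4^{-k}$. All hypotheses of [5, Theorems 4.8 and 4.10] are thus met.

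*Nonconvergence.* By Lemma 4.1, every cluster point is a proximal fixed point, so $u_k\to0$. By (4.10),
$$0\le\frac1{u_{k+1}}-\frac1{u_k}\le\frac{u_k}{1-u_k^2}\to0.$$
Thus $1/u_k\to\infty$ with vanishing increments, and $v_k=\sin(1/u_k)$ clusters at both $1$ and $-1$. The sequence $\{x^k\}$ does not converge.

Nonconvergent descent paths for non-KL functions are classical; see [1]. For a different method, a bounded nonconvergent run with the KL property at all cluster points appears in [10, Proposition 4.4].

Once (4.9) is assumed, both conclusions hold, even without boundedness or quasi-additivity. In part (b) we add the tails of the errors to the merit function, as in [5, 8].

**Theorem 4.5** (Global and linear convergence under the KL property of HOME). *Suppose that (4.9) holds and that $\varphi^p_\gamma$ has the KL property at a cluster point $\hat x$ of $\{x^k\}$, with desingularizing function $\phi$.*

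**(a)** *If the exponent is $\theta=\frac{p-1}p$ and (4.4) holds, then $\{x^k\}$, $\{\bar x^k\}$, and $\{\bar y^k\}$ converge R-linearly to the proximal fixed point $\hat x$.*

**(b)** *If (4.8) holds, then the three sequences converge to the proximal fixed point $\hat x$.*

*Proof.* By Lemma 4.1, $e_k:=\varphi^p_\gamma(x^k)-\varphi^p_\gamma(\hat x)\to0$. We consider only indices so large that $e_k<\eta$ and (4.9) holds.

(a) If $\|x^k-\hat x\|<\rho/2$, then (2.2) for HOME and (4.9) give $e_k\le\kappa\gamma^{-1/\theta}(2r_k)^p$. Since $a_k\le e_k+\varepsilon_k$, we again obtain (4.6). The rest of the proof of Theorem 4.2 is unchanged.

(b) We may also assume $w_k<\eta$. Put $t_k:=\max\{r_k,\delta_k\}>0$, $g_k:=\phi'(w_k)^{-1/(p-1)}$, and
$$L_k:=\frac12\Big(F_k-\hat\varphi+\sum_{j\ge k}\big(\varepsilon_j+\varepsilon_{j+1}+\sigma\delta_j^p\big)\Big).$$
Then $L_k\to0$, and $L_k-L_{k+1}\ge\frac\sigma2t_k^p$ by (4.1). Hence $L_k>0$. From (4.2) and $\sigma<\frac1{p\gamma}$ we get $2L_k\le e_k+w_k$, so $L_k\le\max\{e_k,w_k\}$.

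Suppose that $\|x^k-\hat x\|<\rho$ and $t_k>g_k$. Since $\phi'$ is nonincreasing, we have the following two cases.

- If $L_k\le w_k$, then $\phi'(L_k)\ge\phi'(w_k)=g_k^{1-p}\ge t_k^{1-p}$.
- If $L_k\le e_k$, then (2.1) and (4.9) give $\phi'(L_k)\ge\phi'(e_k)\ge\gamma(2t_k)^{1-p}$.

In both cases, concavity yields
$$\phi(L_k)-\phi(L_{k+1})\ge\phi'(L_k)(L_k-L_{k+1})\ge\mu t_k,\qquad\mu:=\tfrac\sigma2\min\{1,2^{1-p}\gamma\}.$$
Therefore, whether or not $t_k>g_k$, the condition $\|x^k-\hat x\|<\rho$ implies
$$r_k\le t_k\le B_k-B_{k+1},\qquad B_k:=\mu^{-1}\phi(L_k)+\sum_{j\ge k}g_j\to0.$$
By (4.3), the quantity $V_k:=\|x^k-\hat x\|+(1+D)B_k$ satisfies $V_{k+1}\le V_k$ whenever $V_k<\rho$. Since $\liminf V_k=0$, it follows that $V_k\to0$. Hence $x^k\to\hat x$, and $r_k+\delta_k\to0$ gives the same limit for $\bar x^k$ and $\bar y^k$. ∎

## 5. Conclusions

The linear convergence of Boosted HiPPA comes from two estimates of the same order. The line search lowers $F_k-\hat\varphi$ by a multiple of $r_k^p$. When $p=\frac1{1-\theta}$, the KL inequality of the cost at the exact proximal point bounds $F_k-\hat\varphi$ by a multiple of $r_k^p$. Together they prove the main theorem of [5] without any information on the subdifferential of the envelope. If the KL property is imposed only on the envelope, some further condition such as (4.9) is needed.
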